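# Limits of Bias Tuning in Arc-Cosine Kernels for Large Margin Classification and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained by tuning the biases of threshold arc-cosine kernels. The inputs range over a fixed compact convex body in $\mathbb R^d$, $d\ge2$, that excludes the origin. For classes at distance $\delta$, a fixed positive bias has a worst-case margin that is exponentially small in $\delta^{-2/3}$. For combinations of any fixed number $m$ of tuned biases, we find the worst-case margin up to constant factors. Each further bias gains a power of $\delta$, but no fixed number matches a random bias. One data set defeats all choices of $m$ biases, even if unbiased and smoothed arc-cosine kernels are added freely. We prove a similar hierarchy for ridge regression with uniform inputs, Gaussian noise, and parameters that do not depend on the sample. With a fixed positive bias, the risk on the Sobolev ball $H^s$ is of order $(\log N)^{-3s}$. For $3/2\le s\le(d+1)/2$, one bias tuned over a bounded range gives the minimax rate of dimension $2d-1$ rather than $d$, up to logarithmic factors.

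## 1. Introduction

An infinitely wide layer of random neurons defines a kernel, and so can be trained by convex methods (Williams, 1998). For threshold units with Gaussian weights, the result is the arc-cosine kernel of degree zero (Cho and Saul, 2009). This kernel sees only the directions of its inputs.

Cho and Saul (2011) proposed two variations that also see their lengths. One shifts every threshold by the same bias $b$, and the other smooths the threshold. They found that tuning these parameters often improved support vector machines. They closed by suggesting sums of kernels with different biases, degrees and amounts of smoothing.

In this paper, we ask how far that program can go. The natural benchmark gives each neuron its own random bias. The resulting function space is the Sobolev space $H^{(d+1)/2}$ (Bach, 2017; see also He and Tian, 2026). It yields polynomial margins and the minimax regression rates of Stone (1982).

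Less is known about deterministic biases. Basri et al. (2019) showed that shallow networks without biases miss certain spherical harmonics. Holzmüller and Schölpple (2025) described the function spaces of many activations on the sphere. Song et al. (2021) and Yang et al. (2023) used a constant bias to obtain sparse networks. They bounded the smallest eigenvalue of the tangent kernel matrix, and the latter paper gives data-dependent generalization bounds. We know of no earlier sharp margins or learning rates for a constant bias when input lengths vary.

Table 1 summarizes our results, which hold on a compact convex body that excludes the origin. They involve the exponents

$$\epsilon_m=\frac1{(1+1/d)^m-1},\qquad D_m=d-1+\frac1{1-(1-1/d)^m}.\tag{1}$$

Both decrease strictly with $m$, toward $0$ and $d$ respectively.

*Table 1: Worst-case squared margin at class separation $\delta$, and risk of ridge regression on $H^s$ from $N$ examples. The last column assumes $3/2\le s\le(d+1)/2$, bounded tuned biases, and parameters independent of the sample. Its tuned entries hold up to logarithmic factors. The last row is known.*

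| Bias | Squared margin | Risk |
|---|---|---|
| fixed $b>0$ | $e^{-t}$ with $t\asymp\delta^{-2/3}$ | $(\log N)^{-3s}$ |
| one, tuned | $\delta^{2d+1}\log^{3d/2}(1/\delta)$ | $N^{-2s/(2s+2d-1)}$ |
| $m$, tuned | $\delta^{d+1+\epsilon_m}\log^{d/2+\epsilon_m}(1/\delta)$ | $N^{-2s/(2s+D_m)}$ |
| Gaussian random | $\delta^{d+1}$ | $N^{-2s/(2s+d)}$ |

The mechanism is geometric. A neuron switches across a hyperplane at distance $b/\|\mathbf w\|$ from the origin. Distances much smaller than $b$ are exponentially rare, and much larger ones are polynomially rare. We build $m+1$ fans of stripes, aimed at different distances from the origin, so that each bias can resolve at most one of them well.

Section 2 develops a Fourier description of the biased kernel and derives the margins. Section 3 extends the analysis to regression, and section 4 discusses its scope. The supporting lemmas are proved in the appendices.

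## 2. Analysis

We first recall the kernels. We then introduce coordinates in which the biased kernel is comparable to a translation-invariant one.

Throughout, $d\ge2$, and $\Omega\subset\mathbb R^d$ is compact and convex, has nonempty interior, and excludes the origin. An example is $[1,2]^d$. Positive constants $c,C$ may depend on $\Omega$ and on quantities declared fixed. They never depend on $\delta$, $N$ or tuned parameters.

### 2.1. Biased and smoothed kernels

An activation $\varphi$ defines the kernel

$$k(\mathbf x,\mathbf y)=2\,\mathbb E\,\varphi(\mathbf w\cdot\mathbf x)\varphi(\mathbf w\cdot\mathbf y),\qquad \mathbf w\sim\mathcal N(0,I_d).$$

Let $\Theta$ be the step function. Following Cho and Saul (2011), we consider three families:

- the biased kernel $k^b$, with $\varphi(t)=\Theta(t-b)$;
- the kernel $k_n$ of degree $n\ge0$, with $\varphi(t)=\Theta(t)t^n$;
- the smoothed kernel $k_\sigma$, where $\varphi$ is the distribution function of $\mathcal N(0,\sigma^2)$.

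Opposite biases give congruent feature maps, so we take $b\ge0$. Then $k^b(\mathbf x,\mathbf x)\le1$.

Let $\mathcal K_m$ be the set of convex combinations of $m$ biased kernels. Let $\mathcal K_m^+$ also allow any finite number of terms $k_n$ and $k_\sigma$.

For a kernel with feature map $\Phi$, the *energy* of a signed measure is

$$E_k(\mu)=\iint k\,d\mu\,d\mu=\Big\|\int\Phi\,d\mu\Big\|^2.$$

We write $E_b$ for the energy of $k^b$. Let $r=\max_\Omega\|\mathbf x\|$. The natural scale of a kernel with activation $\varphi$ is $V_k=\operatorname{Var}\varphi(rZ)$, where $Z\sim\mathcal N(0,1)$. We write $V_b$ for the scale of $k^b$. Finally, fix $r_1<r$ such that $\Omega_1=\{\mathbf x\in\Omega:\|\mathbf x\|\le r_1\}$ has nonempty interior.

### 2.2. Projective coordinates

Rotate so that $x_1>0$ on $\Omega$, and set

$$z=(u,v)=(1/x_1;\ x_2/x_1,\dots,x_d/x_1).$$

This map is smooth and bi-Lipschitz on $\Omega$. Writing $\mathbf w=(a,\omega)$, we have

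$$\Theta(\mathbf w\cdot\mathbf x-b)=\Theta(a+\omega\cdot v-bu).\tag{2}$$

The random weight $a$ has become a random bias, and the fixed bias $b$ has become a fixed weight. All Fourier transforms are taken in these coordinates:

$$\hat\mu(\zeta)=\int e^{-i(pu+\xi\cdot v)}d\mu,\qquad\zeta=(p,\xi).$$

Thus $p$ is a radial frequency and $\xi$ is an angular one.

#### 2.2.1. Energy

Our first lemma uses the Radon transform view of shallow networks (Ongie et al., 2020; Jin and Montúfar, 2023).

**Lemma 1.** *(a) Fix $B$. For $0\le b\le B$ and every finite signed measure $\mu$ on $\Omega$,*

$$E_b(\mu)\ge c\int_{|t|\ge1}\int|\hat\mu(bt,\xi)|^2\,|t|^{-d-1}e^{-C\|\xi\|^2/t^2}\,d\xi\,dt.$$

*For $b>0$, this reads*

$$E_b(\mu)\ge c\int_{|p|\ge b}|\hat\mu|^2S_b\,d\zeta,\qquad S_b(\zeta)=\frac{b^d}{|p|^{d+1}}\,e^{-Cb^2\|\xi\|^2/p^2}.\tag{3}$$

*(b) For all $b\ge0$ and every such $\mu$ on $\Omega_1$ with total mass zero,*

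$$E_b(\mu)\le\frac{CV_b}{1+b}\iint|\hat\mu(bt,t\omega)|^2\,t^{-2}e^{-c\|\omega\|^2}dt\,d\omega.$$

The weight $S_b$ is very small at low radial frequencies. Because $\Omega$ is bounded, these frequencies can be recovered from higher ones at an exponential cost.

**Lemma 2.** *For every finite signed measure $\mu$ on $\Omega$, every $\xi$, and every $K\ge1$,*

$$\int_{|p|\le K}|\hat\mu(p,\xi)|^2dp\le e^{CK}\int_{|p|\ge K}|\hat\mu(p,\xi)|^2\,|p|^{-d-1}dp.$$

#### 2.2.2. Wave packets

Fix $m$. In the $z$ coordinates, choose $m+1$ disjoint closed cubes in the interior of $\Omega_1$, with centers $z_0,\dots,z_m$ and half-side $\rho\le1$.

We localize with Ehrenpreis cutoffs (Hörmander, 1983). For an integer $M\ge1$, convolve the indicator of $[-2\rho/3,2\rho/3]$ with $M$ uniform densities on $[-\rho/(3M),\rho/(3M)]$. Let $W$ be the product of $d$ copies of the result. Then $W$ takes values in $[0,1]$, vanishes outside $[-\rho,\rho]^d$, and equals one on $[-\rho/3,\rho/3]^d$. Its derivatives of order $i\le M$ are at most $(CM)^i$.

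The *packet* of frequency $(K,L)$ in cube $j$ is

$$\psi(z)=W(z-z_j)\sin\big(\zeta_0\cdot(z-z_j)\big),\qquad\zeta_0=(K,L,0,\dots,0).\tag{4}$$

We identify it with the measure $\psi\,dz$, which has mass zero by symmetry.

**Lemma 3.** *There is a constant $A\ge1$ such that, whenever $AM\le K\le L$,*

$$E_b(\psi)\le CV_b\big(b^dK^{-d-1}e^{-cb^2L^2/K^2}+e^{-M}\big)\qquad\text{for all }b\ge0.$$

*Moreover, $E_k(\psi)\le CV_ke^{-M}$ for $k=k_n$ and $k=k_\sigma$, uniformly in $n$ and $\sigma$.*

### 2.3. Margins

A *$\delta$-separated data set* $X$ is a pair of nonempty compact sets $X_\pm\subset\Omega$ at distance at least $\delta$. These may be finite samples or supports of class distributions. The normalized margin is

$$\gamma(k,X)=\frac{\operatorname{dist}\big(\operatorname{conv}\Phi(X_+),\operatorname{conv}\Phi(X_-)\big)}{\operatorname{diam}\Phi(X_+\cup X_-)},$$

with $0/0=0$. Within a factor of two, this is the usual ratio of margin to radius. It is unchanged by scaling or centering the kernel. The squared numerator is the infimum of $E_k(\mu_+-\mu_-)$ over probability measures $\mu_\pm$ on $X_\pm$.

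**Lemma 4.** *(a) There is a constant $C_0$ such that, for $\delta$-separated data and $L=C_0/\delta$, every such difference $\mu=\mu_+-\mu_-$ satisfies $\int_{\|\zeta\|\le L}|\hat\mu|^2\ge c$.*

*(b) Let $L$ be large, and let $AM\le K_j\le L$ for $j=0,\dots,m$. There is a $(c/L)$-separated data set $X$ on which every $k\in\mathcal K_m^+$, with biases $b_1,\dots,b_m$, satisfies*

$$\gamma(k,X)^2\le C\min_j\max_i\big(b_i^dK_j^{-d-1}e^{-cb_i^2L^2/K_j^2}+e^{-M}\big).$$

#### 2.3.1. Fixed bias

**Theorem 1.** *Fix $b>0$. For small $\delta$, the infimum over $\delta$-separated data sets in $\Omega$ satisfies*

$$\exp(-C\delta^{-2/3})\le\inf_X\gamma(k^b,X)\le\exp(-c\delta^{-2/3}).$$

*Proof.* Let $L$ be large and $K=L^{2/3}$, so that $L^2/K^2=K$. For $\|\xi\|\le L$ and $|p|\ge K$, we have $S_b\ge e^{-CK}|p|^{-d-1}$. Lemma 2 gives

$$\int_{|p|\le L}|\hat\mu|^2dp\le(e^{CK}+L^{d+1})\int_{|p|\ge K}|\hat\mu|^2|p|^{-d-1}dp.$$

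By eq. (3), every finite signed measure on $\Omega$ therefore satisfies

$$E_b(\mu)\ge e^{-CL^{2/3}}\int_{\|\zeta\|\le L}|\hat\mu|^2.\tag{5}$$

The lower bound follows from Lemma 4(a), since the diameter in feature space is at most 2. For the upper bound, apply Lemma 4(b) with $L=c/\delta$, every $K_j=K$, and $M=\lfloor K/A\rfloor$. ∎

#### 2.3.2. Tuned biases

**Theorem 2.** *Fix $m\ge1$, and let $\Gamma_m(\delta)=\delta^{d+1+\epsilon_m}\log^{d/2+\epsilon_m}(1/\delta)$. For small $\delta$:*

*(a) Some $k\in\mathcal K_m$ has $\gamma(k,X)^2\ge c\,\Gamma_m(\delta)$ on every $\delta$-separated data set in $\Omega$.*

*(b) Some $\delta$-separated data set in $\Omega$ has $\gamma(k,X)^2\le C\,\Gamma_m(\delta)$ for every $k\in\mathcal K_m^+$.*

In (a) the kernel is chosen before the data. In (b) it may be tuned to the data, with no bound on its biases, degrees or smoothing parameters.

*Proof.* We take $L\asymp1/\delta$ and $\Lambda=\log L$. For $j=0,\dots,m$, define

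$$\theta_j=\epsilon_m\big((1+1/d)^j-1\big),\qquad K_j=L(\Lambda/L)^{\theta_j},\qquad\beta_j=\sqrt\Lambda\,K_j/L.$$

The frequencies decrease from $K_0=L$ to $K_m=\Lambda$. Since $d\theta_j-(d+1)\theta_{j-1}=\epsilon_m$,

$$\frac{\beta_j^d}{K_{j-1}^{d+1}}=\Gamma:=\frac{\Lambda^{d/2+\epsilon_m}}{L^{d+1+\epsilon_m}}\qquad(1\le j\le m).\tag{6}$$

Note that $\Gamma\asymp\Gamma_m(\delta)$. Also $L^{-2d-1}\le\Gamma\le L^{-d-1}$ for large $L$, because $0<\epsilon_m\le d$.

(a) Let $L=C_0/\delta$. Use equal weights and the biases $b_j=\eta\beta_j\le1$, $1\le j\le m$, where $\eta$ is a small constant. By Lemma 4(a), it suffices to prove $E_k(\mu)\ge c\Gamma\int_{\|\zeta\|\le L}|\hat\mu|^2$.

Suppose $\|\xi\|\le L$ and $K_j\le|p|\le K_{j-1}$. By eq. (6),

$$S_{b_j}\ge\eta^d\,\Gamma\,(K_{j-1}/|p|)^{d+1}\exp(-C\eta^2\Lambda K_j^2/p^2).$$

If $|p|\ge\sqrt\Lambda K_j$, the exponential is bounded below by a constant. Otherwise it is at least $L^{-C\eta^2}$, while $K_{j-1}/|p|$ exceeds a positive power of $L$ that does not depend on $\eta$. For small $\eta$, both cases give $S_{b_j}\ge c\Gamma$.

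It remains to cover $|p|\le\Lambda$. Put $K=\sqrt\eta\,\Lambda$. Since $b_m=\eta\Lambda^{3/2}/L$, we have $S_{b_m}\ge L^{-d-C\eta}|p|^{-d-1}$ whenever $|p|\ge K$ and $\|\xi\|\le L$. Eq. (3) and Lemma 2 give

$$E_{b_m}(\mu)\ge\frac{cL^{-d-C\eta}}{L^{C\sqrt\eta}+\Lambda^{d+1}}\int_{|p|\le\Lambda,\ \|\xi\|\le L}|\hat\mu|^2.$$

For small $\eta$ and large $L$, the prefactor exceeds $L^{-d-1}\ge\Gamma$.

(b) Let $L=c/\delta$ and $M=\lceil(2d+1)\Lambda\rceil$, so that $e^{-M}\le\Gamma$. Apply Lemma 4(b) with all frequencies $(K_j,L)$ multiplied by the constant $(2d+2)A$. For small $c$, the data set is $\delta$-separated. We must find an index $j$ such that

$$b^dK_j^{-d-1}e^{-cy^2}\le C\Gamma,\qquad y=bL/K_j=\sqrt\Lambda\,b/\beta_j,\tag{7}$$

for each of the $m$ biases $b$ in the kernel.

Since $b\le y$, the left side is at most $Ce^{-cy^2/2}$. Hence eq. (7) holds for $b>H\beta_j$, where $H$ is a large constant. Set $\beta_{m+1}=0$. By eq. (6), it also holds for $b\le H\beta_{j+1}$. It can therefore fail only when $b\in(H\beta_{j+1},H\beta_j]$. These $m+1$ intervals are disjoint, so one of them contains none of the $m$ biases. ∎

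## 3. Extensions

A small margin weakens a generalization guarantee, but it does not itself prove a large test error. In this section, we prove lower bounds on test error for regression.

Draw $\mathbf x_1,\dots,\mathbf x_N$ independently from the uniform distribution $P$ on $\Omega$. Let $y_i$ be $f(\mathbf x_i)$ plus independent standard Gaussian noise. For $\lambda>0$, the ridge estimator $f_N$ minimizes

$$\frac1N\sum_i(y_i-g(\mathbf x_i))^2+\lambda\|g\|_k^2.$$

Its risk is $R=\mathbb E\|f_N-f\|_{L^2(P)}^2$. Let $\mathcal B_s$ be the unit ball of $H^s(\Omega)$. In our lower bounds, the parameters may depend on $N$ and $f$, but not on the sample.

### 3.1. Bounds on the risk

Let $T$ be the integral operator of $k$ on $L^2(P)$, and suppose $k(\mathbf x,\mathbf x)\le\kappa$. Mourtada and Rosasco (2022, Theorem 1) proved that

$$R\le\Big(1+\frac\kappa{\lambda N}\Big)^2\inf_g\big\{\|g-f\|^2+\lambda\|g\|_k^2\big\}+\Big(1+\frac\kappa{\lambda N}\Big)\frac{\operatorname{tr}T(T+\lambda)^{-1}}N\tag{8}$$

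for $f$ in the reproducing kernel Hilbert space. Both sides are continuous in $f\in L^2(P)$. If $k$ contains a term $k^b$ with $b>0$, then $T$ is injective by Lemmas 1 and 2. The Hilbert space is then dense, so eq. (8) holds for every $f\in L^2(P)$.

The infimum in eq. (8) equals

$$\langle f,(I+T/\lambda)^{-1}f\rangle=\sup_h\big\{2\langle h,f\rangle-\|h\|^2-E_k(hP)/\lambda\big\}.$$

Write $\hat h$ for the transform of the measure $hP$. In the $z$ coordinates, each $f\in\mathcal B_s$ has an extension of bounded $H^s(\mathbb R^d)$ norm. By duality, the infimum is therefore at most $CL^{-2s}$ provided that

$$\|h\|^2+E_k(hP)/\lambda\ge cL^{2s}\int|\hat h|^2(1+\|\zeta\|^2)^{-s}d\zeta\qquad\text{for all }h.\tag{9}$$

By Plancherel's theorem, $\|h\|^2$ already controls the region $\|\zeta\|\ge L$.

For the lower bounds, let $G$ be the Gram matrix, and let $\bar f$ be the expectation of $f_N$ given the inputs.

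**Lemma 5.** *Suppose $k(\mathbf x,\mathbf x)\le1$.*

*(a) The eigenvalues $\tau_i$ of $T$ satisfy $\ NR\ge\sum_i\tau_i^2/(\tau_i+\lambda+1/N)^2$.*

*(b) Every packet satisfies $\ |\int\bar f\psi\,dz|^2\le N\|f\|_\infty^2E_k(\psi)/(N\lambda+\lambda_{\min}(G))$.*

**Lemma 6.** *(a) For $k^b$ with fixed $b>0$, we have $\lambda_{\min}(G)\ge cN^{-2}$ with probability at least $1/2$.*

*(b) Fix $B$. For $0\le b\le B$ and $Q\ge1$, the operator of $k^b$ has at least $c(1+bQ)Q^{d-1}$ eigenvalues of size at least $cQ^{-d}/(1+bQ)$.*

Our targets are built from packets. If $\lceil s\rceil\le M\le K\le L$ and $L$ is large, the properties of $W$ and interpolation give

$$\|\psi\|_\infty\le1,\qquad\int\psi^2dz\ge c,\qquad\|\psi\|_{H^s}\le CL^s.\tag{10}$$

### 3.2. Fixed bias

**Theorem 3.** *Fix $b>0$ and $s>0$, and use the kernel $k^b$. For large $N$, the choice $\lambda=N^{-1/2}$ gives $R\le C(\log N)^{-3s}$ for all $f\in\mathcal B_s$. Conversely, for each large $N$, some $f\in\mathcal B_s$ has $R\ge c(\log N)^{-3s}$ for every $\lambda>0$.*

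*Proof.* For the upper bound, take $L=(\eta\log N)^{3/2}$ with $\eta$ small. Then $e^{-CL^{2/3}}/\lambda\ge N^{1/4}\ge L^{2s}$, so eq. (5) implies eq. (9). The trace in eq. (8) is at most $1/\lambda$. Hence $R\le CL^{-2s}+CN^{-1/2}$.

For the lower bound, take a packet with $K=H\log N$, $L=K^{3/2}$ and $M=\lfloor K/A\rfloor$. For a large constant $H$, Lemma 3 gives $E_b(\psi)\le N^{-4}$. Let $f=cL^{-s}\psi\in\mathcal B_s$.

On the event in Lemma 6(a), Lemma 5(b) gives $|\int\bar f\psi|\le CN^{-1/2}L^{-s}$. But $\int f\psi\ge cL^{-s}$ by eq. (10). Thus $\|\bar f-f\|\ge cL^{-s}$ with probability at least $1/2$, and Jensen's inequality gives $R\ge cL^{-2s}$. ∎

### 3.3. Tuned biases

**Theorem 4.** *Fix $m\ge1$, $B\ge1$ and $3/2\le s\le(d+1)/2$. For large $N$:*

*(a) Some $k\in\mathcal K_m$ with biases in $(0,1]$ and some $\lambda>0$ give $R\le CN^{-2s/(2s+D_m)}$ for all $f\in\mathcal B_s$.*

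*(b) Some $f\in\mathcal B_s$ has $R\ge N^{-2s/(2s+D_m)}(\log N)^{-2s-d}$ for every $k\in\mathcal K_m$ with biases in $[0,B]$ and every $\lambda>0$.*

*Proof.* Write $D=D_m$ and $q=1-1/d$, and define $L$ by $N=L^{2s+D}$. For $j=0,\dots,m$, now set

$$\theta_j=\frac{1-q^{m-j}}{1-q^m},\qquad K_j=L^{\theta_j},\qquad\beta_j=K_j/L.$$

The $\beta_j$ decrease from $1$ to $1/L$. Since $d\theta_{j-1}-(d-1)\theta_j=1/(1-q^m)$,

$$K_{j-1}^d=L^D\beta_j^{d-1}\qquad(1\le j\le m).\tag{11}$$

(a) Scaling $k$ and $\lambda$ together leaves the estimator unchanged. We may therefore take $\lambda=1$ and

$$k=\sum_{j=1}^m\alpha_jk^{\beta_j},\qquad\alpha_j=K_{j-1}^{d+1}/\beta_j^d=L^DK_{j-1}/\beta_j.$$

As $\alpha_j\le L^{D+2}\le N$, the prefactors in eq. (8) are bounded.

We first verify eq. (9). If $|p|\ge1$ and $\|\zeta\|\le L$, then $\beta_j\le|p|/\|\zeta\|\le\beta_{j-1}$ for some $j$. For this $j$,

$$\alpha_jS_{\beta_j}\ge c(K_{j-1}/|p|)^{d+1}\ge c(L/\|\zeta\|)^{d+1}\ge c(L/\|\zeta\|)^{2s}.$$

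This proves eq. (9) with the integral restricted to $|p|\ge1$. On that region, $(1+\|\xi\|^2)^{-s}|p|^{-d-1}\le C(1+\|\zeta\|^2)^{-s}$, because $2s\le d+1$. Lemma 2 with $K=1$ then removes the restriction.

Next we bound the trace. By eq. (2), the squared feature distance for $k^b$ is at most $C(b|u-u'|+\|v-v'\|)$. For term $j$, partition $\Omega$ by a grid with side $1/K_{j-1}$ in $u$ and $\beta_j/K_{j-1}$ in the other coordinates. By eq. (11), there are at most $CL^D$ cells. For the kernel $\alpha_jk^{\beta_j}$, each cell has squared feature diameter at most $C\alpha_j\beta_j/K_{j-1}=CL^D$.

For each term, take the span of one feature vector per cell, and let $U$ be the direct sum of these spans. The operator $\mathbb E\,\Phi\otimes\Phi$ has the same nonzero spectrum as $T$. Splitting the trace between $U$ and $U^\perp$ gives

$$\operatorname{tr}T(T+1)^{-1}\le\dim U+\mathbb E\operatorname{dist}(\Phi(\mathbf x),U)^2\le CL^D.$$

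Eq. (8) now yields $R\le CL^{-2s}$.

(b) Let $\Lambda=\log N$ and $M=\lceil2\Lambda\rceil$. Let $\psi_j$ be the packet of frequency $(AMK_j,AML)$ in cube $j$. By eq. (10), the target

$$f=c(\Lambda L)^{-s}\sum_{j=0}^m\psi_j$$

lies in $\mathcal B_s$. Suppose that some $k$ and $\lambda$ achieve $R<L^{-2s}\Lambda^{-2s-d}$. By Lemma 5(a), for every constant $c>0$,

$$\#\{i:\tau_i\ge c(\lambda+1/N)\}=O(L^D\Lambda^{-d}).\tag{12}$$

*Step 1: $\lambda>1/N$.* Some term $\alpha k^b$ of $k$ has $\alpha\ge1/m$. Apply Lemma 6(b) with $Q^d(1+bQ)=N$. It gives at least $cN/Q\ge cN^{1-1/d}$ eigenvalues of $T$ of size at least $c/N$. Moreover $N^{1-1/d}\ge L^D$, since $2s(d-1)\ge3(d-1)\ge2d-1\ge D$. If $\lambda\le1/N$, this contradicts eq. (12).

*Step 2: each packet needs a bias that is not too large.* Fix $j$. We have $\int f\psi_j\ge c\|f\|_\infty$ and $\sqrt R=o(\|f\|_\infty)$. Hence $\mathbb E\int\bar f\psi_j\ge c\|f\|_\infty$, and Lemma 5(b) forces $E_k(\psi_j)\ge c\lambda$. The error $e^{-M}\le N^{-2}$ in Lemma 3 is negligible beside $\lambda$. So some term $\alpha k^b$ satisfies

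$$\alpha\,b^dK_j^{-d-1}e^{-cb^2/\beta_j^2}\ge c\lambda\ge c/N.\tag{13}$$

In particular, $0<b\le H\sqrt\Lambda\,\beta_j$ for a constant $H$.

*Step 3: that bias cannot be too small.* Let $j<m$, and apply Lemma 6(b) to the same term with $Q=K_j/b\ge1$. By eqs. (11) and (13), the number of eigenvalues of $T$ of size at least $c\lambda$ is at least

$$cK_j^d/b^{d-1}=cL^D(\beta_{j+1}/b)^{d-1}.$$

Eq. (12) and Step 1 imply $b\ge c\Lambda\beta_{j+1}>H\sqrt\Lambda\,\beta_{j+1}$.

Set $\beta_{m+1}=0$. We have shown that each of the $m+1$ disjoint intervals $(H\sqrt\Lambda\beta_{j+1},H\sqrt\Lambda\beta_j]$ contains a bias of $k$. Since $k$ has only $m$ biases, this is a contradiction. ∎

## 4. Discussion

On convex bodies away from the origin, we have found three regimes. A fixed bias gives exponentially small margins and logarithmic learning rates. Tuning it restores polynomial behavior, but nearly doubles the dimension in the exponents. Further biases close the gap to a random bias at the explicit rates in eq. (1). Adding unbiased or smoothed kernels improves the optimal worst-case margin by at most a constant factor.

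The benchmark itself is easy to compute. Averaging $k^b$ over a standard Gaussian $b$ gives $k_0$ evaluated on the augmented inputs $(\mathbf x,1)$. In the worst cases studied here, this untuned kernel asymptotically outperforms every fixed number of tuned biases.

Our constants depend on $d$ and $m$, and the results do not predict performance on any particular data set. They do not cover inputs normalized to a sphere, or activations that are both shifted and smoothed. The regression lower bounds also leave open the selection of parameters from the sample. A natural next question concerns the multilayer kernels of Cho and Saul (2011). A second layer mixes hyperplanes of different orientations, and it may recover the frequencies that a single bias suppresses.

## Appendix A. Derivation of the energy estimates

*Proof of Lemma 1.* For fixed $\omega$, let $\nu$ be the image of $\mu$ under $z\mapsto bu-\omega\cdot v$, and let $F_\omega(a)=\nu(-\infty,a)$. Then $\hat\nu(t)=\hat\mu(bt,-t\omega)$. By eq. (2),

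$$E_b(\mu)=\frac2{(2\pi)^{d/2}}\iint F_\omega(a)^2e^{-(a^2+\|\omega\|^2)/2}da\,d\omega.\tag{A.1}$$

(a) The measure $\nu$ is supported in $(-\ell,\ell)$, where $\ell=C(1+\|\omega\|)$. Take a smooth cutoff $\chi$ equal to one there and supported in $[-\ell-1,\ell+1]$, with $|\chi|,|\chi'|\le2$. Then $\nu=(\chi F_\omega)'-\chi'F_\omega$. Plancherel's theorem gives

$$\int_{|t|\ge1}|\hat\nu(t)|^2t^{-2}dt\le C\int_{|a|\le\ell+1}F_\omega(a)^2da.$$

On this range of $a$, the Gaussian factor in eq. (A.1) is at least $ce^{-C\|\omega\|^2}$. Integrating over $\omega$ and substituting $\xi=-t\omega$ proves the claim.

(b) Since $\mu$ has mass zero, $F_\omega(a)\ne0$ requires the hyperplane $\mathbf w\cdot\mathbf x=b$ to meet the convex set $\Omega_1$. This forces $\|\mathbf w\|\ge b/r_1$. Choose $\eta>0$ with $(1-\eta)/r_1^2>1/r^2$. The Gaussian tail estimate gives

$$V_b\ge\tfrac12\Pr(rZ>b)\ge c(1+b)^{-1}e^{-b^2/(2r^2)}.$$

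Hence, wherever $F_\omega(a)\ne0$,

$$e^{-\|\mathbf w\|^2/2}\le e^{-(1-\eta)b^2/(2r_1^2)}e^{-\eta\|\omega\|^2/2}\le\frac{CV_b}{1+b}e^{-\eta\|\omega\|^2/2}.$$

Insert this into eq. (A.1), and apply Plancherel's theorem with $\hat F_\omega(t)=\hat\nu(t)/(it)$. ∎

*Proof of Lemma 2.* We use the uncertainty principle of Nazarov (1993; see also Jaming, 2007). It states that if $g\in L^2(\mathbb R)$ is supported in a set $I$, and $I,J$ have finite measure, then

$$\int_{\mathbb R}|\hat g|^2\le Ce^{C|I||J|}\int_{\mathbb R\setminus J}|\hat g|^2.$$

Apply it with $J=[-K,K]$ and

$$\hat g(p)=\hat\mu(p,\xi)\Big(\frac{\sin(p/K)}{p/K}\Big)^{d+1}.$$

The function $g$ is supported in the range of $u$, enlarged by at most $d+1$ on each side. The square of the multiplier is bounded below on $J$. Outside $J$ it is at most $(K/|p|)^{d+1}$. The factor $K^{d+1}$ is absorbed into $e^{CK}$. ∎

## Appendix B. Derivation of the packet and margin estimates

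*Proof of Lemma 3.* The convolution formula for $W$ gives $|\hat W(\zeta)|\le C(CM/\|\zeta\|_\infty)^M$. For large $A$, it follows that $|\hat\psi|\le Ce^{-M}$ outside the two cubes $\|\zeta\mp\zeta_0\|_\infty\le K/2$. Also $|\hat\psi(\zeta)|\le C\|\zeta\|$, since $\psi$ has mass zero. Now

$$\int\min\big(e^{-M},|t|(b+\|\omega\|)\big)^2t^{-2}dt=4e^{-M}(b+\|\omega\|).$$

So in Lemma 1(b), frequencies outside the two cubes contribute at most $CV_be^{-M}$.

If $b=0$, the cubes contribute nothing. Otherwise substitute $(p,\xi)=(bt,t\omega)$, which turns $t^{-2}dt\,d\omega$ into $b^d|p|^{-d-1}dp\,d\xi$. Inside the cubes, $K/2\le|p|\le3K/2$ and $\|\xi\|\ge L/2$, so $\|\omega\|\ge bL/(3K)$. Since $\int|\hat\psi|^2\le C$, their contribution is at most $CV_bb^dK^{-d-1}e^{-cb^2L^2/K^2}$.

For the other kernels we use analyticity along rays. Fix $v$ and put $y=a+\omega\cdot v$, so that $\mathbf w\cdot\mathbf x=y/u$. Because $\psi$ has mass zero, we may subtract a constant from the activation. Up to a numerical factor, the feature vector is then

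$$g(u)=u^{-n}\Theta(y)y^n\qquad\text{or}\qquad g(u)=\operatorname{erf}\big(y/(\sqrt2\sigma u)\big).$$

Both extend holomorphically to discs of a fixed small radius around the relevant real values of $u$. Since $r_1<r$, we can choose this radius so that $\|(1,v)\|/|u|\le r$ and $|\arg u|\le\pi/8$ on the discs.

There, $\mathbb E|g(u)|^2\le CV_k$. For $k_n$, this holds because $\mathbb E|g(u)|^2\le\mathbb E\varphi(rZ)^2\le2V_k$. The last step is Cauchy–Schwarz, as $\varphi(rZ)$ vanishes with probability $1/2$. For $k_\sigma$, use $|\operatorname{erf}(\pm\tau)|\le C\min(1,|\tau|)$ for $|\arg\tau|\le\pi/8$, together with $|\operatorname{erf}t|\ge c\min(1,|t|)$ for real $t$.

By Cauchy's estimates, the derivatives of $g$ of order $i\le M$ have $L^2$ norm at most $C\sqrt{V_k}(CM)^i$. Integrating by parts $M$ times in $u$ gives

$$E_k(\psi)^{1/2}\le C\sqrt{V_k}\,(CM/K)^M\le C\sqrt{V_k}\,e^{-M}$$

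when $A$ is large. ∎

*Proof of Lemma 4.* (a) In the $z$ coordinates, choose a function that equals $\pm1$ on $X_\pm$, is bounded by one, is supported in a fixed ball, and has Lipschitz constant $C/\delta$. Convolve it with $L^d\chi(Lz)$, where $\chi$ is a Schwartz function with integral one and Fourier support in the unit ball. This changes it by at most $C/(\delta L)\le1/2$ when $C_0$ is large. The result $g$ has $\int g\,d\mu\ge1$, $\|g\|_2\le C$, and Fourier support in $\|\zeta\|\le L$. Fourier inversion and Cauchy–Schwarz give the claim.

(b) In eq. (4), with frequency $(K_j,L)$, replace the sine by

$$\Pi(t)=\operatorname{sign}(\sin t)\max(|\sin t|-\tfrac12,0).$$

Call the resulting measure $\mu_j$. Its positive and negative parts have equal masses, both at least $c$. Their supports are at distance at least $c/L$.

The function $\Pi$ is odd, periodic and Lipschitz, so its sine series converges absolutely. Thus $\mu_j$ is an absolutely summable combination of packets with frequencies $(lK_j,lL)$, $l\ge1$. These all have the same frequency ratio. By the triangle inequality for $E_k^{1/2}$, the bounds of Lemma 3 also hold for $\mu_j$.

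Let $X_\pm$ be the unions over $j$ of the positive and negative supports. Add to $X_+$ two fixed nonparallel points $\mathbf x_*,\mathbf x'\in\Omega\setminus\Omega_1$ with $\|\mathbf x_*\|=r$. The data set is $(c/L)$-separated.

Let $\vartheta$ be the angle between the added points. By the inequality of Gebelein (1941), any square-integrable functions of $\mathbf w\cdot\mathbf x_*$ and $\mathbf w\cdot\mathbf x'$ have correlation at most $|\cos\vartheta|$. Every base kernel therefore satisfies

$$\|\Phi(\mathbf x_*)-\Phi(\mathbf x')\|^2\ge2(1-|\cos\vartheta|)V_k.$$

Energies and squared distances are linear in the kernel. For $k=\sum_i\alpha_ik^{(i)}$ and each $j$, we conclude that

$$\gamma(k,X)^2\le C\,\frac{\sum_i\alpha_iE_{k^{(i)}}(\mu_j)}{\sum_i\alpha_iV_{k^{(i)}}}\le C\max_i\frac{E_{k^{(i)}}(\mu_j)}{V_{k^{(i)}}}.$$

The bounds of Lemma 3 finish the proof. ∎

## Appendix C. Derivation of the risk and eigenvalue estimates

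*Proof of Lemma 5.* (a) Let $h$ be a normalized eigenfunction with eigenvalue $\tau>0$. Write $\mathbf h=(h(\mathbf x_i))_i$ and $G_\lambda=G+N\lambda I$. Then $\langle h,f_N\rangle=\mathbf c\cdot\mathbf y$, where $\mathbf c=\tau G_\lambda^{-1}\mathbf h$. We bound $\mathbb E\,\mathbf c\cdot\mathbf h$, the quantity that Simon et al. (2023) call learnability.

We have $\mathbb E\|\mathbf h\|^2=N$ and $\mathbb E\,\mathbf h^\top G_\lambda\mathbf h\le N^2(\tau+\lambda+1/N)$. Two applications of Cauchy–Schwarz give

$$\sqrt{N\,\mathbb E\|\mathbf c\|^2}\ \ge\ \mathbb E\,\mathbf c\cdot\mathbf h\ \ge\ \frac{\tau(\mathbb E\|\mathbf h\|^2)^2}{\mathbb E\,\mathbf h^\top G_\lambda\mathbf h}\ \ge\ \frac\tau{\tau+\lambda+1/N}.$$

Given the inputs, $\langle h,f_N\rangle$ has variance $\|\mathbf c\|^2$. Sum over the eigenfunctions and use Bessel's inequality.

(b) With $\mathbf f=(f(\mathbf x_i))_i$,

$$\|\bar f\|_k^2=\mathbf f^\top G_\lambda^{-1}GG_\lambda^{-1}\mathbf f\le\frac{N\|f\|_\infty^2}{N\lambda+\lambda_{\min}(G)}.$$

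The reproducing property gives $|\int\bar f\psi|^2\le\|\bar f\|_k^2E_k(\psi)$. ∎

*Proof of Lemma 6.* (a) For fixed $\omega$ in the unit ball, the numbers $t_i=bu_i-\omega\cdot v_i$ are independent and bounded, with densities at most $C$. With probability at least $3/4$, all their gaps exceed $cN^{-2}$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ this holds for at least half of the unit ball.

Take $\mu=\sum_ic_i\delta_{\mathbf x_i}$ and such an $\omega$. The function $F_\omega$ jumps by $c_i$ at $t_i$. Hence $|F_\omega|\ge|c_i|/2$ on an adjacent interval of length $cN^{-2}/2$, and these intervals are disjoint. Eq. (A.1) gives $\mathbf c^\top G\mathbf c\ge cN^{-2}\|\mathbf c\|^2$.

(b) Put $Q_1=bQ$ and $Q_2=\dots=Q_d=Q$. In coordinate $i$, place $1+\lfloor\rho Q_i/(2\pi)\rfloor$ intervals of length $\rho/(1+Q_i)$ at spacing $2\pi/Q_i$. If $Q_i=0$, use a single interval. The products of these intervals are disjoint boxes that fit in one of our cubes. There are at least $c(1+bQ)Q^{d-1}$ boxes, each of volume $\Delta\asymp Q^{1-d}/(1+bQ)$.

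Let $g$ equal $c_l$ on box $l$ and zero elsewhere. Then $\hat g$ is $\Delta$ times a trigonometric sum with coefficients $c_l$, multiplied by sinc factors. On $\prod_i[Q_i,2Q_i]$, the sinc factors are bounded below, and the terms of the sum are orthogonal. So the mean of $|\hat g(bt,\xi)|^2$ over $(t,\xi)\in[Q,2Q]^d$ is at least

$$c\Delta^2\sum_lc_l^2=c\Delta\|g\|_2^2.$$

Restricting Lemma 1(a) to this region gives $E_b(g\,dz)\ge cQ^{-1}\Delta\|g\|_2^2$. If $g\,dz=hP$, then $\|h\|_{L^2(P)}\asymp\|g\|_2$. The min-max principle completes the proof. ∎

## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19):1–53.

Basri, R., Jacobs, D., Kasten, Y., & Kritchman, S. (2019). The convergence rate of neural networks for learned functions of different frequencies. In *Advances in Neural Information Processing Systems 32*.

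Cho, Y. & Saul, L. K. (2009). Kernel methods for deep learning. In *Advances in Neural Information Processing Systems 22*, pages 342–350.

Cho, Y. & Saul, L. K. (2011). Analysis and extension of arc-cosine kernels for large margin classification. arXiv:1112.3712.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21:364–379.

He, J. & Tian, Z. (2026). Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795.

Holzmüller, D. & Schölpple, M. (2025). Beyond ReLU: how activations affect neural kernels and random wide networks. arXiv:2506.22429.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Jaming, P. (2007). Nazarov's uncertainty principles in higher dimension. *Journal of Approximation Theory*, 149:30–41.

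Jin, H. & Montúfar, G. (2023). Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *Journal of Machine Learning Research*, 24.

Mourtada, J. & Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5:3–66.

Ongie, G., Willett, R., Soudry, D., & Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. In *International Conference on Learning Representations*.

Simon, J. B., Dickens, M., Karkada, D., & DeWeese, M. R. (2023). The eigenlearning framework: a conservation law perspective on kernel ridge regression and wide neural networks. *Transactions on Machine Learning Research*.

Song, Z., Yang, S., & Zhang, R. (2021). Does preprocessing help training over-parameterized neural networks? In *Advances in Neural Information Processing Systems 34*.

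Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053.

Williams, C. K. I. (1998). Computation with infinite neural networks. *Neural Computation*, 10(5):1203–1216.

Yang, H., Jiang, Z., Zhang, R., Liang, Y., & Wang, Z. (2023). Neural networks with sparse activation induced by large bias: tighter analysis with bias-generalized NTK. arXiv:2301.00327.
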